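# The Consistency of Posterior Distributions under Mixtures of Pólya Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the usual mixtures of Pólya trees are Hellinger consistent throughout their Kullback–Leibler support. Mixing over the centering distribution is harmless, for every hyperprior on centerings with a bounded number of modes. Mixing over the precision is not. For parameters $cb_k$, with $c$ random and $b_k$ log-concave, consistency holds if and only if $b_k$ grows geometrically or the hyperprior satisfies an explicit and very severe tail condition. The standard prior, with quadratic $b_k$ and a gamma distribution for $c$, satisfies neither. At a generic continuous density its posterior becomes asymptotically singular to the truth along a subsequence, although every component of the mixture is consistent. With a fixed normal centering, the same happens at analytic, unimodal densities of finite variance.

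*Key words and phrases.* Hellinger distance, hierarchical prior, inconsistency, nonparametric Bayesian inference, Pólya trees.

## 1. Introduction

Schwartz (1965) proved that the posterior is weakly consistent at every distribution in the Kullback–Leibler support of the prior. Barron, Schervish and Wasserman (1999), hereafter BSW, obtained Hellinger consistency by adding a sieve condition, and showed by example that some addition is needed. That example was built for the purpose, so one may ask whether the extra condition guards against a real danger. Bariletto and Walker (2025) describe it as the only known example and argue that sensible priors are unlikely to behave in this way. Bariletto and Walker (2026) support that view for Gaussian mixtures.

Pólya trees are a natural test. BSW proved consistency when the beta parameters at depth $k$ are $8^k$. This has been regarded as very restrictive [Hjort (2003)], and Walker (2004) reduced it to $k^{3+\delta}$. Castillo (2017) gives rates for geometric parameters. These results concern a single tree. Applied work uses mixtures: the centering distribution is random, the parameters are $ck^2$, and $c$ often has a gamma prior [Lavine (1992), Hanson and Johnson (2002), Hanson (2006)]. Section 3.4 of BSW treats random centerings by assuming that the components are uniformly consistent, and suggests that this assumption is unnecessary. Ghosal, Ghosh and Ramamoorthi (1999) prove a weak form of consistency for location mixtures.

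This paper gives a necessary and sufficient condition. It has three consequences.

1. With fixed parameters $a_k$, the condition $\sum 1/a_k<\infty$ gives consistency under every hyperprior on centerings with a bounded number of modes. Uniform consistency is indeed unnecessary.
2. With geometric parameters, the precision may also have an arbitrary hyperprior.
3. With parameters $c(k+1)^2$, consistency on the Kullback–Leibler support holds if and only if $t\log\log\{1/\Pr(c\le t)\}\to\infty$ as $t\downarrow0$. Gamma, inverse gamma and lognormal hyperpriors all fail.

Thus geometric growth, which is not needed for a single tree, is exactly what makes a tree safe under every hyperprior on its precision.

The mechanism is as follows. A sample of size $n$ reveals the variability of the splits down to a depth of about $\log_2 n$. Below that depth the posterior extrapolates through $c$. For geometric parameters, the total variance below a level is comparable to the variance at that level, and the data control the latter. For polynomial parameters it is larger by a factor of order $\log n$. A faint ripple in the true density, at the limit of resolution, then convinces the posterior that there is a great deal of roughness at scales it cannot see.

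Several ideas are borrowed. The testing argument and the information bound in Lemmas 2 and 3 follow Barron (1988, 1998). The use of category goes back to Freedman (1965). Szabó, van der Vaart and van Zanten (2015) used truths with gaps between scales to mislead empirical Bayes credible sets. Mixtures of Dirichlet processes can also be inconsistent [Freedman and Diaconis (1983), Linero (2026)], by a different mechanism in which the precision tends to infinity.

Section 2 contains the main theorems and their proofs. Section 3 treats specific priors and gives the analytic counterexample. Two lemmas are proved in the Appendix.

## 2. General results

Fix an integer $r$. Let $\mathscr G$ be the set of distributions on $\mathbb R$ whose density is continuous, positive, and monotone on each of at most $r$ intervals that partition $\mathbb R$. With $r=2$ this contains the normal, logistic, Laplace and Student location–scale families.

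Let $G\in\mathscr G$ have density $g$. The *cells of depth* $k\ge0$ are the $2^k$ intervals, open on the left, between consecutive $G$-quantiles of order $j2^{-k}$. A cell $I$ is divided at its *split point* into children $I_0$ and $I_1$. Let $a=(a_k)_{k\ge0}$ be positive numbers with $\sum1/a_k<\infty$. The Pólya tree $\Pi_{G,a}$ is the law of the random probability $P$ with $P(I_0)=V_IP(I)$, where the $V_I$ are independent and are Beta$(a_k,a_k)$ at depth $k$. Almost surely $P$ has a density [Kraft (1964)]. Put
$$v_k=\operatorname{Var}(2V_I)=\frac1{2a_k+1},\qquad \tau_k=\sum_{j\ge k}v_j .$$
Given a hyperprior $\nu$ for $(G,a)$, the prior is $\Pi=\int\Pi_{G,a}\,d\nu$.

The data $X^n=(X_1,\dots,X_n)$ are i.i.d. from $P_0$, with density $f_0$ and expectation $E_0$. Write KL for Kullback–Leibler divergence, and set
$$M_n=\int P^n\,d\Pi(P),\qquad D_n=\mathrm{KL}(P_0^n;M_n).$$
The conditional law of a probability $Q$ on $I$ is $Q_I$. The $L^1$ norm of a signed measure $\mu$ is $\|\mu\|$, and
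$$\|\mu\|_\ell=\sup\sum_{i=1}^\ell|\mu(B_i)|,$$
where the supremum is over disjoint intervals $B_1,\dots,B_\ell$. The affinity is $\alpha(P,Q)=\int\sqrt{dP\,dQ}$, so the squared Hellinger distance is $2-2\alpha$.

The posterior is *consistent* at $P_0$ if the posterior probability of each Hellinger (equivalently $L^1$) neighborhood of $P_0$ tends to 1 almost surely. In that case
$$\Delta_n(f_0)=E_0\int\{1-\alpha(P,P_0)^2\}\,d\Pi(P\mid X^n)$$
tends to 0. We call the posterior *totally inconsistent* if $\limsup\Delta_n(f_0)=1$. Then, along a nonrandom subsequence, the posterior probability of every Hellinger ball about $P_0$ of radius less than $\sqrt2$ tends to 0 almost surely.

**Assumption A.** For every $\varepsilon>0$, $\Pi\{P:\mathrm{KL}(P_0;P)\le\varepsilon\}>0$.

**Assumption B.** For every $\eta>0$ there are $\delta,\kappa>0$ such that
$$\nu(v_k\le\delta,\ \tau_k>\eta)\le\exp(-\kappa2^k)\quad\text{for all large }k.$$

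By Lemma 1 below, Assumption A holds if $\mathrm{KL}(P_0;G)<\infty$ with positive $\nu$-probability. Assumption B does not ask that rough densities be unlikely. It restricts only those trees that are calm at one level and rough further down, and it does not involve $G$.

**Theorem 1.** *Under Assumptions A and B, the posterior is consistent at $P_0$.*

For the converse, let $\mathscr D$ be the set of continuous densities on $\mathbb R$ that vanish outside $[0,1]$. It is complete in the uniform metric, and all its members satisfy Assumption A.

**Theorem 2.** *Let $a_k=cb_k$, where $c>0$ and $G$ are independent under $\nu$. Suppose that $\sum1/b_k<\infty$ and that $b_{k+1}/b_k$ is nonincreasing, with limit $\lambda\ge1$. Put $T_k=\sum_{j\ge k}1/b_j$. The following are equivalent.*

*(a) The posterior is consistent at every $P_0$ that satisfies Assumption A.*

*(b) The posterior is consistent on a nonmeager subset of $\mathscr D$.*

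*(c) Assumption B holds.*

*(d) Either $\lambda>1$, or for every $M>0$,*
$$\nu(c\le MT_k)\le\exp(-2^k)\quad\text{for all large }k.\tag{1}$$

*If $\lambda=1$ and (1) fails for every $M>0$, the posterior is totally inconsistent on a residual subset of $\mathscr D$.*

The proofs use six lemmas. Lemma 1 collects facts about one tree. Lemmas 2 and 3 confine the posterior to distributions close to $P_0$ in the norm $\|\cdot\|_\ell$. Lemma 4 disposes of badly placed centerings without any condition on $\nu$. Lemma 5 turns variance at fine scales into Hellinger distance, and Lemma 6 bounds $D_n$.

**Lemma 1.** *Let $I$ be a cell of depth $k$. Under $\Pi_{G,a}$:*

*(i) $EP_I=G_I$ and $E\|P_I-G_I\|\le(e^{\tau_k}-1)^{1/2}$;*

*(ii) $E\alpha(P_I,Q)\le e^{-\tau_k/8}$ for every probability $Q$;*

*(iii) $\operatorname{Var}P_I(B)\le\sup_{j\ge k}v_j$ for every interval $B$.*

*Moreover, $\Pi_{G,a}$ satisfies Assumption A whenever $\mathrm{KL}(P_0;G)<\infty$.*

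The proof is in the Appendix. Note also that the $P_I$ belonging to disjoint cells are independent.

**Lemma 2.** *For every measurable set $\mathscr B$ of distributions, every event $S\subset\mathbb R^n$ and every $t>0$,*
$$E_0\Pi(\mathscr B\mid X^n)\le\frac{D_n+1}t+P_0^n(S^c)+e^t\int_{\mathscr B}P^n(S)\,d\Pi(P).\tag{2}$$
*There is a universal $C_0$ such that, if $n\gamma^2\ge C_0\ell$, one can choose $S$ with*
$$P_0^n(S^c)\le e^{-n\gamma^2/32},\qquad P^n(S)\le e^{-n\gamma^2/32}\ \text{ whenever }\|P-P_0\|_\ell>\gamma.\tag{3}$$

*Proof.* Let $p_n$ and $m_n$ be the densities of $P_0^n$ and $M_n$. Bayes' formula gives
$$E_0\big[\Pi(\mathscr B\mid X^n);\ p_n\le e^tm_n\big]\le P_0^n(S^c)+e^t\int_{\mathscr B}P^n(S)\,d\Pi(P).\tag{4}$$
The negative part of $\log(p_n/m_n)$ has mean at most $E_0(m_n/p_n)\le1$. Hence $P_0^n(p_n>e^tm_n)\le(D_n+1)/t$, and (2) follows.

Let $\hat P_n$ be the empirical distribution. Unions of $\ell$ intervals form a class of Vapnik–Chervonenkis dimension $2\ell$. So, for samples from any $P$, $E\|\hat P_n-P\|_\ell\le C\sqrt{\ell/n}$ with $C$ universal [Devroye and Lugosi (2001), Chapters 3 and 4]. By the bounded differences inequality, this norm exceeds its mean by $x$ with probability at most $e^{-nx^2/2}$. Take $C_0=16C^2$, $x=\gamma/4$ and $S=\{\|\hat P_n-P_0\|_\ell\le\gamma/2\}$. □

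**Lemma 3.** *Suppose Assumption A holds, $\gamma>0$ and $C_0\ell_n\le n\gamma^2$. If $\Pi(\mathscr B\cap\{\|P-P_0\|_{\ell_n}\le\gamma\})$ is exponentially small in $n$, then $\Pi(\mathscr B\mid X^n)\to0$ almost surely.*

*Proof.* With $S$ as in (3) and $t=\varepsilon n$ for a small $\varepsilon>0$, the right side of (4) is summable. Lemma 4 of BSW states that, under Assumption A, almost surely $p_n\le e^{\varepsilon n}m_n$ for all large $n$. □

Call an interval $B$ *$s$-tame* if $g$ is monotone on $B$ and $\sup_Bg\le e^s\inf_Bg$.

**Lemma 4.** *Let $Q$ be a probability and $s,y,\zeta>0$. Consider disjoint intervals in $[-\Lambda,\Lambda]$, each of length greater than $e^{-y}$ and of $Q$-mass at most $q$. For every $(G,a)$, either*
$$\Pi_{G,a}(\|P-Q\|_r\le\zeta/2)\le4\Lambda e^{-y}/\zeta,$$
*or the intervals that are not $s$-tame have total $Q$-mass at most $\zeta+qr(3+2y/s)$.*

*Proof.* The set $U=\{x\in[-\Lambda,\Lambda]:g(x)<e^{-y}\}$ is a union of at most $r$ intervals, and $EP(U)=G(U)\le2\Lambda e^{-y}$. If $Q(U)>\zeta$, Markov's inequality gives the first alternative.

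Suppose $Q(U)\le\zeta$. At most $r$ of the given intervals are not contained in a monotone piece of $g$. None is contained in $\{g>e^y\}$, since its $G$-mass would exceed 1. Within one piece, at most two meet both $\{|\log g|\le y\}$ and its complement, and at most $2y/s$ lie in that set without being tame. All other intervals that are not tame lie in $U$. □

**Lemma 5.** *Fix $(G,a)$. Consider disjoint cells of total $P_0$-mass at least $w$, each with $P_0$-mass at most $q$ and with a depth $k$ such that $\tau_k\ge\tau$. For $x>0$,*
$$\Pi_{G,a}\big\{1-\alpha(P,P_0)^2<w(1-e^{-\tau/8})-x\big\}\le e^{-2x^2/q}.$$

*Proof.* Let $\alpha_I=\alpha(P_I,P_{0,I})$. Add the complement of the cells to form a partition. Over this partition $\alpha(P,P_0)=\sum\{P(I)P_0(I)\}^{1/2}\alpha_I$, so $\alpha(P,P_0)^2\le\sum P_0(I)\alpha_I^2$. Hence $1-\alpha(P,P_0)^2\ge\sum P_0(I)(1-\alpha_I)$, where the last sum is over the given cells. Apply Lemma 1(ii) and Hoeffding's inequality. □

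For a cell $I$ of depth $k$ with $P_0(I)>0$, put
$$n_I=nP_0(I),\qquad u_I=\frac{P_0(I_0)-P_0(I_1)}{P_0(I)},\qquad\tilde a_I=\tilde a_k=\max(a_k,2).$$

**Lemma 6.** *There is a universal $C$ such that $\mathrm{KL}\big(P_0^n;\int P^n\,d\Pi_{G,a}\big)\le C(\Sigma_1+\Sigma_2+\Sigma_3)$, where*
$$\Sigma_1=\sum_Iu_I^2\min\{n_I,(\tilde a_In_I)^{1/2}\},\qquad\Sigma_2=\sum_I\min\{(n_I/\tilde a_I)^2,(n_I/\tilde a_I)^{1/2}\},$$
$$\Sigma_3=\sum_{k:\,a_k<2}2^k\log(12/a_k).$$

The proof is in the Appendix. The square in $\Sigma_2$ is essential: it shows that variance in sparsely occupied cells costs almost nothing. By convexity, for any set $\Theta$ of hyperparameters,
$$D_n\le-\log\nu(\Theta)+C\sup_\Theta(\Sigma_1+\Sigma_2+\Sigma_3).\tag{5}$$

**Proof of Theorem 1.** Fix $\zeta\in(0,1/4)$. Take $\delta\le1$ and $\kappa$ from Assumption B with $\eta=\zeta^2$. Choose an integer $\Lambda$ with $P_0(|x|>\Lambda)\le\zeta$ and $\int(f_0-\Lambda/2)_+\le\zeta/2$. For an integer $J$, put $\gamma=\zeta\delta/8$, $\ell=\lceil8\Lambda J/\zeta\rceil$ and
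$$\mathscr E=\{P:\|P-P_0\|_\ell\le\gamma,\ \|P-P_0\|>24\zeta\}.$$
We show that $\Pi(\mathscr E)$ is exponentially small in $J$. Lemma 3, with $J$ the integer part of a small multiple of $n$, then proves the theorem.

Let $Q$ be obtained by averaging $f_0$ over the *blocks* $(i/J,(i+1)/J]$. For large $J$ we have $\|Q-P_0\|\le\gamma$, so $\|P-Q\|_\ell\le2\gamma$ on $\mathscr E$. Define $K$ by $2^K\le\zeta J/\Lambda<2^{K+1}$. Outside a set of $\nu$-probability at most $\sum_{k\ge K}\exp(-\kappa2^k)$, which is exponentially small in $J$,
$$\text{every }k\ge K\text{ has }v_k>\delta\text{ or }\tau_k\le\zeta^2.\tag{6}$$
It suffices to bound $\Pi_{G,a}(\mathscr E)$ uniformly over the $(G,a)$ that satisfy (6).

Keep the blocks in $[-\Lambda,\Lambda]$ with $Q$-mass at most $\Lambda/J$. By the choice of $\Lambda$, they have total mass at least $1-2\zeta$. Apply Lemma 4 with $s=\zeta$ and $y=\zeta^2J/(4r\Lambda)$. Its first alternative gives the required bound. Under the second, discard the blocks that are not $\zeta$-tame, losing mass at most $2\zeta$ for large $J$.

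For a remaining block $B$, let $k(B)$ be the least $k$ with $2^{-k}\le\zeta G(B)$. At most $2^K$ blocks have $k(B)<K$. Discard these too, losing at most $\zeta$. There are at most $2/\zeta$ cells of depth $k(B)$ inside $B$, and they cover all but a fraction $2\zeta e^\zeta\le3\zeta$ of its length. We have now found at most $\ell/2$ disjoint cells, of total $Q$-mass at least $1-8\zeta$. Each has depth at least $K$, and, ignoring those with $Q(I)=0$,
$$Q(I)\le\Lambda/J,\qquad\|G_I-Q_I\|\le e^\zeta-1\le2\zeta.$$

Suppose first that the cells among these with $v_k>\delta$ have mass greater than $\zeta$. Because $(1-V_I)P(I_0)=V_IP(I_1)$,
$$|P(I_0)-Q(I_0)|+|P(I_1)-Q(I_1)|\ge Q(I)\,|V_I-Q_I(I_0)|.$$
For any $p$, symmetry gives $E|V_I-p|\ge E|V_I-\frac12|\ge v_k/2$. So the sum of the right sides over these cells has mean at least $4\gamma$. On $\mathscr E$ the sum is at most $2\gamma$. Hoeffding's inequality gives $\Pi_{G,a}(\mathscr E)\le\exp(-8\gamma^2J/\Lambda)$.

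Otherwise, by (6), the cells with $\tau_k\le\zeta^2$ have mass at least $1-9\zeta$. Let $Y=\sum Q(I)\|P_I-Q_I\|$, summed over these cells. Lemma 1(i) gives $EY\le4\zeta$, so $Y>5\zeta$ has probability at most $\exp\{-\zeta^2J/(2\Lambda)\}$. If $Y\le5\zeta$ and $\|P-Q\|_\ell\le2\gamma$, then these cells contribute at most $5\zeta+2\gamma$ to $\|P-Q\|$, and their complement at most $18\zeta+2\gamma$. Thus $\|P-P_0\|\le23\zeta+5\gamma\le24\zeta$, and $P\notin\mathscr E$. □

**Proof of Theorem 2.** If $\lambda>1$ and $v_k\le1/3$, then $v_{k+j}\le\frac32\lambda^{-j}v_k$. The event in Assumption B is therefore empty for small $\delta$. In general $\tau_k\le T_k/(2c)$, so (1) for all $M$ also implies Assumption B. Hence (d) implies (c). Theorem 1 shows that (c) implies (a), and Baire's theorem that (a) implies (b).

Now suppose that $\lambda=1$ and that (1) fails for some $M$. Put
$$\rho_k=b_kT_k=\sum_{j\ge0}b_k/b_{k+j}.$$
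Since the ratios decrease to 1, $b_k$ is nondecreasing and $\rho_k$ increases to $\infty$. Also
$$T_{k+1}/T_k\to1,\qquad b_k=2^{o(k)},\qquad b_l\le C2^{(l-k)/2}b_k\quad(l\ge k).\tag{7}$$
Because $\sum_{K\ge k}\exp(-2^{K+1})\le\exp(-2^k)$, there are infinitely many $K$ with
$$\nu(MT_{K+1}<c\le MT_K)\ge\exp(-2^{K+1}).\tag{8}$$
All limits below are taken along these $K$.

Fix $\Lambda>1$, $\zeta\in(0,1/8)$ and a Lipschitz $f_*\in\mathscr D$ with $\sup f_*<\Lambda$. Let $P_*$ be its distribution. For a constant $R\ge1$, to be chosen in Step 3, put
$$J=2^K,\qquad A=M\rho_K,\qquad\delta=(R/A)^{1/2},\qquad n=\lceil RAJ\rceil,$$
and let the true density be
$$f_0(x)\propto f_*(x)\{1+\delta\sin(2\pi Jx)\}.$$
Then $A\to\infty$, $A=J^{o(1)}$, $\delta\to0$, $J\delta\to\infty$ and $n\delta^2\ge R^2J$. Also $f_0\to f_*$ in $\mathscr D$, so eventually $f_0\le\Lambda$.

*Step 1: the marginal likelihood.* We show that, for large $K$,
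$$D_n\le C_1R^{3/2}J,\tag{9}$$
where $C_1$ depends only on $\Lambda$ and the prior. The same is true of each $C$ in this step.

Choose $\Gamma$ so that $\inf_{[0,1]}g\ge1/\Gamma$ with $\nu$-probability at least $1/2$. Let $\Theta$ be the intersection of this event with the event in (8). By independence, $\nu(\Theta)\ge e^{-2J}/2$. On $\Theta$, for large $K$, we have $2\le A/2\le a_K\le A$. At depth $k$, (7) and the bound $f_0/g\le\Lambda\Gamma$ give
$$C^{-1}A2^{-(K-k)_+/2}\le a_k\le\tilde a_k\le CA2^{(k-K)_+/2},\qquad n_I\le CRA2^{K-k}.$$
Hence $\Sigma_3\le C\sum_{k<K}2^k(K-k)\le CJ$. In $\Sigma_2$, bound $\min(x^2,x^{1/2})$ by $x^{1/2}$ for $k\le K$ and by $x^{3/2}$ for $k>K$. This gives
$$\Sigma_2\le C\sum_{k\le K}2^kR^{1/2}2^{3(K-k)/4}+C\sum_{k>K}2^k(R2^{K-k})^{3/2}\le CR^{3/2}J.$$

For $\Sigma_1$, define $u_I^*$ from $P_*$ as $u_I$ is defined from $P_0$. The interval $I\cap[0,1]$ has length at most $\Gamma2^{-k}$. So $\log\{1+\delta\sin(2\pi Jx)\}$ varies on it by at most $C\delta2^{-(k-K)_+}$. The log odds of the two children differ under $P_0$ and $P_*$ by no more than this, whence
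$$u_I^2\le2(u_I^*)^2+C\delta^24^{-(k-K)_+}.$$
The second term contributes to $\Sigma_1$ at most
$$C\delta^2AR^{1/2}\sum_k2^{(k+K)/2}\,2^{-7(k-K)_+/4}\le CR^{3/2}J.$$
For the first term, put $d_I=|P_*(I_0)-P_*(I_1)|$. The total variation of the function $f_*/g$ is bounded uniformly on $\Theta$, so the $d_I$ at depth $k$ sum to $O(2^{-k})$. Since $n_I\le3nP_*(I)$ and $|u_I^*|\le1$,
$$(u_I^*)^2\min\{n_I,(\tilde a_kn_I)^{1/2}\}\le\min\{3nd_I,(3n\tilde a_kd_I)^{1/2}\}.$$
By Cauchy–Schwarz, the sum at depth $k$ is $O(\min\{n2^{-k},(n\tilde a_k)^{1/2}\})$. Now $n=J^{1+o(1)}$, and $\tilde a_k\le J^{o(1)}$ for $k\le2K$. Splitting the sum at $2K$ gives a total of at most $J^{1/2+o(1)}=o(J)$. With (5), this proves (9).

*Step 2: a tree that reproduces the ripple is rough.* Put $\gamma=\zeta^2/(2000\Lambda)$. We find $\kappa>0$, depending only on $R$, $\Lambda$ and $\zeta$, with the following property. Let
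$$\tau=\frac{\kappa R}{2M},\qquad\mathscr B=\{P:1-\alpha(P,P_0)^2<(1-7\zeta)(1-e^{-\tau/8})\}.$$
Then for large $K$, simultaneously for all $G\in\mathscr G$ and $c>0$,
$$\Pi_{G,a}\big(\mathscr B\cap\{\|P-P_0\|_J\le\gamma\delta\}\big)\le e^{-R^2J}.\tag{10}$$

Divide $(0,1]$ into blocks of length $16/J$. Apply Lemma 4 with $Q=P_0$, $y=2R^2J$ and $s=128r\Lambda R^2/\zeta$. The first alternative implies (10). Under the second, discard the blocks that are not $s$-tame, losing $P_0$-mass at most $2\zeta$. Discard also those on which $f_0<\zeta$ somewhere, losing at most $\zeta+o(1)$. Since $f_*$ is Lipschitz and $J\delta\to\infty$, there are constants $h_B$ such that, uniformly on the remaining blocks $B$,
$$f_0(x)=h_B\{1+\delta\sin(2\pi Jx)+o(\delta)\}.\tag{11}$$

We attach a cell to each such block. The split point of the smallest cell containing $B$ cuts $B$ in two. Let $B'$ be the longer part. Let $I_B$ be the smallest cell containing $B'$, and let $k=k(B)$ be its depth. The intervals $I_B$ and $B'$ share an endpoint, and the split point of $I_B$ is interior to $B'$. So one child $L$ of $I_B$ lies in $B'$, and the other child contains $B'\setminus L$. In particular, $G(B)\ge2^{-k-1}$.

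Fix an integer $i$ with $16\Lambda2^{-i}\le\zeta$. At most $2^{K-i}$ blocks have $k(B)<K-i$. Discard them, losing at most $\zeta$. Call a remaining block *quiet* if $v_{k(B)}\le\kappa\delta^2$.

We claim that for each quiet block there is an event of probability at least $1-C_2\kappa$, with $C_2=4\cdot52^2$, on which
$$\big\|(P-P_0)|_B\big\|_2\ge\frac{\zeta\delta}{52J}.\tag{12}$$
Here $|_B$ denotes restriction to $B$, and $\|\cdot\|_2$ is the interval norm with $\ell=2$. The event will depend only on the $V_I$ whose split points are interior to $B$. The events for different blocks are therefore independent.

Suppose the lengths satisfy $|L|\le|B'|/4$. With probability at least $1-25v_k$ we have $|V_{I_B}-\frac12|\le\frac1{10}$, and then $P(L)\ge\frac23P(B'\setminus L)$. By (11),
$$\tfrac23P_0(B'\setminus L)-P_0(L)\ge h_B|B'|/5\ge\zeta/J.$$
This gives (12).

Suppose instead that $|L|>|B'|/4$, so that $|L|>2/J$. Then $L$ contains three consecutive half-periods on which the sine has alternating signs. Since $g$ is monotone on $B$, we can choose among them a positive half-period $H_+$ and a negative one $H_-$ with $G(H_+)\le G(H_-)$. By (11),
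$$P_{0,L}(H_+)-P_{0,L}(H_-)\ge(1-o(1))\frac{\delta}{8\pi}\ge\frac\delta{26}.$$
By Lemma 1, $P_L(H_+)-P_L(H_-)$ has nonpositive mean and variance at most $4v_k$. It is therefore at most $\delta/52$ with probability at least $1-C_2\kappa$. On this event (12) follows from
$$2\big\|(P-P_0)|_L\big\|_2\ge P_0(L)\,\|P_L-P_{0,L}\|_2\ge\frac{2\zeta}J\cdot\frac\delta{52}.$$
This proves the claim.

If the quiet blocks have mass greater than $\zeta$, there are at least $\zeta J/(16\Lambda)$ of them. When $\|P-P_0\|_J\le\gamma\delta$, at most $52\gamma J/\zeta\le\zeta J/(32\Lambda)$ of them can satisfy (12). The probability in (10) is then at most
$$2^J(C_2\kappa)^{\zeta J/(32\Lambda)}.$$
Choose $\kappa$ so small that this is at most $e^{-R^2J}$.

Otherwise, the remaining blocks that are not quiet have mass at least $1-5\zeta-o(1)$. Put $j=\lfloor\rho_K/4\rfloor$, which tends to infinity. In each such block take the cells of depth $k+j$ that it contains, where $k=k(B)$. By tameness, any cell of that depth meets $B$ in a set of length at most $e^s2^{1-j}|B|$. So the chosen cells each have $P_0$-mass $o(1/J)$, and together have mass at least $1-6\zeta$.

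For $l\ge k$ we have $v_l/v_k\ge b_k/b_l$. Also $\rho_k\ge\rho_{K-i}\ge\rho_Kb_{K-i}/b_K\ge\frac34\rho_K$ for large $K$. Consequently
$$\tau_{k+j}\ge v_k(\rho_k-j)\ge\kappa\delta^2\rho_K/2=\tau.$$
Lemma 5, with $x=\zeta(1-e^{-\tau/8})$ and $q=o(1/J)$, now gives (10).

*Step 3: the posterior.* Choose $R$ so that $\gamma^2R^2\ge C_0$ and $64C_1/(\gamma^2R^{1/2})\le\zeta/2$. Neither $R$ nor $\kappa$ then depends on $M$ or $f_*$. Apply Lemma 2 with $\ell=J$, with $\gamma\delta$ in place of $\gamma$, and with $t=\gamma^2R^2J/64$. By (9) and (10),
$$E_0\Pi(\mathscr B\mid X^n)\le\frac\zeta2+\frac1t+e^{-2t}+e^t\big(e^{-2t}+e^{-R^2J}\big)\le\zeta$$
for large $K$. Hence
$$\Delta_n(f_0)>(1-8\zeta)\big(1-e^{-\kappa R/(16M)}\big).\tag{13}$$

*Step 4: category.* For fixed $n$, $\Delta_n$ is continuous in $L^1$, and hence on $\mathscr D$. Lipschitz densities are dense in $\mathscr D$. So, for each $N$, the densities that satisfy (13) for some $n\ge N$ include a dense open subset of the open set $\{f\in\mathscr D:\sup f<\Lambda\}$. Intersect over $N$, and let $\Lambda$ run through the integers. We find that $\limsup\Delta_n>0$ outside a meager subset of $\mathscr D$. Thus (b) implies (d).

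If (1) fails for every $M$, the right side of (13) can be made arbitrarily close to 1, by choosing first $\zeta$ and then $M$. A further countable intersection gives total inconsistency on a residual set. □

## 3. Some prior distributions

### 3.1. Random centering

If $a$ is fixed, then $\tau_k\to0$ and Assumption B holds trivially.

**Corollary 1.** *Let $a$ be fixed with $\sum1/a_k<\infty$, and let $G$ have any distribution on $\mathscr G$. The posterior is consistent at every $P_0$ such that $\mathrm{KL}(P_0;G)<\infty$ with positive probability.*

The uniform consistency assumed in Section 3.4 of BSW typically fails here. Take $G=N(\mu,1)$, fix the data and let $\mu\to\infty$. Any bounded interval eventually lies in the leftmost cell of an arbitrarily large depth $l$. The posterior mean of the mass of that cell is at most $\prod_{k<l}(a_k+n)/(2a_k+n)$, which tends to 0 as $l\to\infty$.

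For the particular priors considered by BSW there is a shorter argument, which also covers their histograms and exponential families.

**Proposition 1.** *Let $\Pi$ be any prior on densities on $\mathbb R$ that satisfies Assumption A. Suppose that for each $\zeta>0$, outside a set of prior probability exponentially small in $n$, the density is within $\zeta$ in $L^1$ of a function with at most $\zeta n$ monotone pieces. Then the posterior is consistent.*

*Proof.* Approximate $f_0$ within $\zeta$ by a step function. For large $n$, the difference between the two approximating functions has constant sign on each of $\ell_n\le4\zeta n$ intervals that partition $\mathbb R$. So, outside the exceptional set, $\|P-P_0\|\le\|P-P_0\|_{\ell_n}+4\zeta$. Lemma 3 holds for any prior. Apply it with $\gamma=2(C_0\zeta)^{1/2}$ and $\mathscr B=\{\|P-P_0\|>\gamma+4\zeta\}$. □

The sieves in Corollary 2 of BSW, as used in their examples, consist of densities close to step functions on $[0,1]$. Transport by $G\in\mathscr G$ turns a function with $N$ steps into one with at most $N+r$ monotone pieces. So, under Assumption A, any prior verified by those sieves may be mixed over $\mathscr G$ with an arbitrary hyperprior.

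### 3.2. Random precision

For $a_k=c\lambda^k$, Assumption B holds for every joint distribution of $(G,c,\lambda)$ under which $\lambda$ is bounded below by a constant greater than 1. This includes $a_k=c8^k$. Polynomial weights behave quite differently.

**Corollary 2.** *Let $a_k=c(k+1)^q$ with $q>1$, let $c$ and $G$ be independent, and put*
$$\omega=\liminf_{t\downarrow0}\ t^{1/(q-1)}\log\log\frac1{\nu(c\le t)}.$$
*The posterior is consistent throughout the Kullback–Leibler support if and only if $\omega=\infty$. If $\omega=0$, it is totally inconsistent on a residual subset of $\mathscr D$.*

*Proof.* Here $\lambda=1$ and $T_k\sim k^{1-q}/(q-1)$. Since $T_{k+1}/T_k\to1$, the lower limit may be computed along $t=MT_k$. So (1) holds if $\omega>\{M/(q-1)\}^{1/(q-1)}\log2$, and fails under the opposite strict inequality. Apply Theorem 2. □

Gamma, inverse gamma and lognormal hyperpriors have $\omega=0$. This is so for every $q$, including the values $q>3$ covered by Walker (2004) for a single tree. By Corollary 1, the prior conditional on any value of $c$ is consistent at every member of $\mathscr D$. The inconsistency is created by the mixing.

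### 3.3. An analytic counterexample

The densities constructed in Section 2 have fine ripples. Smoothness of the true density does not remove the problem, because its tails can also drive $c$ down.

Let $\mathscr N$ be the set of mixtures $\sum_{\sigma=1}^\infty w_\sigma N(0,\sigma^2)$ with $\sum\sigma^2w_\sigma<\infty$. It is complete in the metric $\sum\sigma^2|w_\sigma-w'_\sigma|$. Its members have bounded, symmetric, unimodal densities that extend to entire functions. All have finite divergence from $N(0,1)$.

**Theorem 3.** *Let $G=N(0,1)$ and $a_k=c(k+1)^2$, and let $c$ have a gamma distribution. Assumption A holds throughout $\mathscr N$, but the posterior is totally inconsistent on a residual subset of $\mathscr N$.*

*Proof.* The first statement follows from Lemma 1. Fix a finite mixture $P_*\in\mathscr N$ and $\eta>0$. For a large integer $\sigma$, put $Q=N(0,\sigma^2)$ and
$$p=\eta/\sigma^2,\quad P_0=(1-p)P_*+pQ,\quad y=\log\sigma,\quad n=\lceil\sigma^6y^{-5/4}\rceil,\quad K=\lfloor\log_2n\rfloor.$$
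Eventually $P_0$ is within $2\eta$ of $P_*$. By the category argument of Step 4, it suffices to prove that $\Delta_n(f_0)\to1$ as $\sigma\to\infty$.

We first show that $D_n=o(n)$. In (5) take $\Theta=\{y^{-3/2}\le c\le2y^{-3/2}\}$, so that $-\log\nu(\Theta)=O(\log y)$. Since $K$ is of order $y$, we have $\inf_{k\ge K/2}a_k\to\infty$ uniformly on $\Theta$. Hence $\Sigma_3=o(n)$.

The depths $k\le K$ contribute at most $\sum_{k\le K}(n2^k/\tilde a_k)^{1/2}=o(n)$ to $\Sigma_2$. For the others, let $h=f_0/g$, and let $h^*(x)$ be the supremum of $P_0(I)/G(I)$ over the cells containing $x$. Each term is at most $(n_I/a_K)\min(1,n_I)$, so these depths contribute at most
$$\frac n{a_K}E_0\sum_{k>K}\min\{1,n2^{-k}h^*(X_1)\}\le\frac n{a_K}\{3+E_0\log_2h^*(X_1)\}.$$
Doob's inequality gives $G(h^*>z)\le1/z$, so $P_0(h^*>z)\le P_0(h>z^{1/2})+z^{-1/2}$. As $h(x)\le e^{x^2/2}$, it follows that $E_0\log h^*\le E_0X_1^2+2=O(1)$. Thus $\Sigma_2=o(n)$.

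Put $\chi_I(P)=\{P(I_0)-P(I_1)\}^2/P(I)$, which is convex in $P$. Then
$$\Sigma_1\le n\sum_I\{\chi_I(P_*)+p\chi_I(Q)\}\min\{1,(\tilde a_I/n_I)^{1/2}\}.$$
For any cell $I'$, the chain rule and Pinsker's inequality give
$$\sum_{I\subset I'}\chi_I(P)\le2P(I')\,\mathrm{KL}(P_{I'};G_{I'}).\tag{14}$$
So $\sum_I\chi_I(P_*)<\infty$, and the $P_*$ terms total $o(n)$ by dominated convergence.

For the $Q$ terms, define $z_k$ by $G(z_k,\infty)=2^{-k}$, $k\ge1$. The root contributes nothing, by symmetry. Up to reflection, every other cell is either $(z_k,\infty)$ or a subcell of some $(z_k,z_{k+1}]$. The normal hazard rate is increasing, so $g$ varies by a factor of at most 2 on $(z_k,z_{k+1}]$. Hence so does $dQ/dG$. By (14), the cells of the second kind contribute $O(np)=o(n)$.

For the first kind, $z_k^2\ge k\log2-C$ gives $Q(z_k,\infty)\le C2^{-k/(2\sigma^2)}$. Using $\chi_I(Q)\le Q(I)$ and $n_I\ge npQ(I)$, we bound their contribution by
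$$2\sum_k\{np\,\tilde a_k\,Q(z_k,\infty)\}^{1/2}=O\big((np)^{1/2}y^{-3/4}\sigma^4\big)=O(ny^{-1/8}).$$
This proves that $D_n=o(n)$.

Next let $l=\sigma^2$, $I=(z_l,\infty)$ and $N=\lceil np/100\rceil$. Let $S$ be the event that at least $N$ observations fall in $I$. Since $z_l<2\sigma$, we have $P_0(I)\ge p/50$. As $np\to\infty$, it follows that $P_0^n(S)\to1$.

If $c\ge y^{-9/8}$, then for large $\sigma$ we have $a_k\ge N$ for all $k\ge l/2$. At those depths
$$EV^N=\prod_{i<N}\frac{a_k+i}{2a_k+i}\le(2/3)^N.$$
Therefore
$$\int P^n(S)\,d\Pi_{G,a}\le n^NE\,P(I)^N\le n^N(2/3)^{N\lfloor l/2\rfloor}\le e^{-Nl/6}\le e^{-\eta n/600}.$$

If $c<y^{-9/8}$, then $\tau_{2K}$ is at least a constant multiple of $y^{1/8}$. Fix $\zeta>0$ and choose $\Lambda$ with $P_*[-\Lambda,\Lambda]>1-\zeta$. For large $\sigma$, the cells of depth $2K$ in $[-\Lambda,\Lambda]$ have total $P_0$-mass at least $1-\zeta$, and each has mass $O(n^{-2})$. By Lemma 5, the set $\mathscr B=\{\alpha(P,P_0)^2>2\zeta\}$ then has $\Pi_{G,a}(\mathscr B)\le e^{-n}$.

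Combining the two ranges of $c$ gives $\int_{\mathscr B}P^n(S)\,d\Pi\le e^{-\eta n/600}+e^{-n}$. Now (2), with $t$ a small multiple of $n$, shows that $E_0\Pi(\mathscr B\mid X^n)\to0$. Since $\zeta$ is arbitrary, $\Delta_n(f_0)\to1$. □

## 4. Discussion

A sieve argument asks the prior to make roughness exponentially unlikely. Theorem 2 shows how much of that demand is real. For geometric weights none of it is needed, because the data expose any roughness the prior allows. For slower weights, condition (1) says that appreciable variance below depth $\log_2n$ must have exponentially small prior probability, and this is necessary. In practice, either geometric weights or a positive lower bound on $c$ restores consistency.

The negative results have limits. Like the example of BSW, they establish failure along a subsequence of sample sizes. They concern the posterior distribution, and we do not claim that the predictive density is inconsistent. They also concern the full tree. Computations usually truncate it at a finite depth, which defines a different prior. The proofs show that the omitted levels need not be negligible when $c$ is learned from the data.

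## Appendix

**Proof of Lemma 1.** For $x\in I$, let $W_j(x)$ be the share that the cell of depth $j$ containing $x$ passes to its child containing $x$. The products $\prod_{k\le j<l}2W_j(x)$ form a martingale in $l$, with mean 1 and second moment at most $e^{\tau_k}$. They converge in $L^2(\Pi_{G,a}\times G_I)$ to $dP_I/dG_I$. This proves (i).

For $|z|\le1$ we have $(\sqrt{1+z}+\sqrt{1-z})/2\le1-z^2/8$. By symmetry, $E(2W_j)^{1/2}\le e^{-v_j/8}$. Fatou's lemma gives $E\alpha(P_I,Q)\le e^{-\tau_k/8}\alpha(G_I,Q)$, which proves (ii).

For (iii), put $v=\sup_{j\ge k}v_j$ and reveal the splits one depth at a time. The martingale increment of $P_I(B)$ at depth $k+i$ is the orthogonal sum, over cells $I'\subset I$ of that depth, of
$$P_I(I')\,(V_{I'}-\tfrac12)\,\{G_{I'_0}(B)-G_{I'_1}(B)\}.$$
At most two terms are nonzero. Each has second moment at most $2^{-i}v/4$, because $EW_j^2\le1/2$. Summing over $i\ge0$ gives $v$.

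Finally, let kl denote the divergence between Bernoulli laws, and put $p_I=P_{0,I}(I_0)$. The chain rule gives
$$\mathrm{KL}(P_0;P)=\sum_IP_0(I)\,\mathrm{kl}(p_I,V_I),\qquad\mathrm{KL}(P_0;G)=\sum_IP_0(I)\,\mathrm{kl}(p_I,\tfrac12).$$
The digamma bounds $\log x-1/x\le\psi(x)\le\log x$ give
$$E\,\mathrm{kl}(p_I,V_I)=\mathrm{kl}(p_I,\tfrac12)-E\log(2V_I)\le\mathrm{kl}(p_I,\tfrac12)+1/a_k.$$
So the part of $\mathrm{KL}(P_0;P)$ beyond a large depth has arbitrarily small mean. The finitely many other terms are independent of it and are arbitrarily small with positive probability. □

**Proof of Lemma 6.** Let $D(N,p,a)$ be the divergence of $N$ Bernoulli$(p)$ trials from their Beta$(a,a)$ mixture. Reveal the cells containing the observations one depth at a time. The chain rule, and the convergence of divergences along increasing $\sigma$-fields, give
$$\mathrm{KL}\Big(P_0^n;\int P^n\,d\Pi_{G,a}\Big)=\sum_k\ \sum_{I\text{ of depth }k}E_0D(N_I,p_I,a_k),$$
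where $N_I$ is the number of observations in $I$.

The beta function satisfies $B(a,a)\le2/a$. So for $a<2$ the Beta$(a,a)$ density is at least $a/12$ times the Beta$(2,2)$ density, and
$$D(N,p,a)\le D(N,p,2)+\log(12/a).$$
This accounts for $\Sigma_3$, and we may assume $a\ge2$.

Let $q=1-p$. After $i$ trials the predictive probability of success is $\hat p_i=Y/(2a+i)$, where $Y-a$ is Binomial$(i,p)$. Then
$$D(N,p,a)=\sum_{i<N}E\,\mathrm{kl}(p,\hat p_i),\qquad\mathrm{kl}(p,\hat p_i)\le\frac{p^2}{\hat p_i}+\frac{q^2}{1-\hat p_i}-1.$$
Put $\mu=EY=a+ip$. There are two bounds on $E(1/Y)$:
$$E\frac1Y=\frac1\mu+E\frac{(Y-\mu)^2}{\mu^2Y}\le\frac1\mu+\frac i{4a\mu^2},$$
$$E\frac1Y=\int_0^1z^{a-1}(q+pz)^i\,dz\le\int_0^1e^{-(\mu-1)(1-z)}\,dz\le\frac1{\mu-1}\le\frac1\mu+\frac2{\mu^2}.$$
Use these, the inequality $p(2a+i)\le2\mu$, and the corresponding facts for failures. With $u=2p-1$, the result is
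$$E\,\mathrm{kl}(p,\hat p_i)\le\frac{a^2u^2}{(a+ip)(a+iq)}+\frac8{2a+i}\min\Big(\frac i{4a},2\Big)\le\frac{au^2}{a+i}+\min\Big(\frac i{a^2},\frac{16}{2a+i}\Big).$$
Sum over $0\le i<N$, using $\log(1+x)\le x^{1/2}$, to obtain
$$D(N,p,a)\le Cu^2\min\{N,(aN)^{1/2}\}+C\min\{N(N-1)/a^2,(N/a)^{1/2}\}.$$
The lemma follows because $E_0N_I=n_I$, $E_0N_I^{1/2}\le n_I^{1/2}$ and $E_0N_I(N_I-1)\le n_I^2$. □

## References

Bariletto, N. and Walker, S. G. (2025). On a necessary condition for posterior inconsistency. arXiv:2510.18126.

Bariletto, N. and Walker, S. G. (2026). Posterior consistency of infinite Gaussian mixtures with Kullback–Leibler support. arXiv:2612.37389.

Barron, A. R. (1988). The exponential convergence of posterior probabilities with implications for Bayes estimators of density functions. Technical Report 7, Dept. Statistics, Univ. Illinois.

Barron, A. R. (1998). Information-theoretic characterization of Bayes performance and the choice of priors in parametric and nonparametric problems. In *Bayesian Statistics 6* 27–52. Oxford Univ. Press.

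Barron, A., Schervish, M. J. and Wasserman, L. (1999). The consistency of posterior distributions in nonparametric problems. *Ann. Statist.* **27** 536–561.

Castillo, I. (2017). Pólya tree posterior distributions on densities. *Ann. Inst. H. Poincaré Probab. Statist.* **53** 2074–2102.

Devroye, L. and Lugosi, G. (2001). *Combinatorial Methods in Density Estimation.* Springer, New York.

Freedman, D. A. (1965). On the asymptotic behavior of Bayes estimates in the discrete case II. *Ann. Math. Statist.* **36** 454–456.

Freedman, D. and Diaconis, P. (1983). On inconsistent Bayes estimates in the discrete case. *Ann. Statist.* **11** 1109–1118.

Ghosal, S., Ghosh, J. K. and Ramamoorthi, R. V. (1999). Consistent semiparametric Bayesian inference about a location parameter. *J. Statist. Plann. Inference* **77** 181–193.

Hanson, T. E. (2006). Inference for mixtures of finite Polya tree models. *J. Amer. Statist. Assoc.* **101** 1548–1565.

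Hanson, T. and Johnson, W. O. (2002). Modeling regression error with a mixture of Polya trees. *J. Amer. Statist. Assoc.* **97** 1020–1033.

Hjort, N. L. (2003). Topics in nonparametric Bayesian statistics. In *Highly Structured Stochastic Systems.* Oxford Univ. Press. Also arXiv:2605.20817.

Kraft, C. H. (1964). A class of distribution function processes which have derivatives. *J. Appl. Probab.* **1** 385–388.

Lavine, M. (1992). Some aspects of Pólya tree distributions for statistical modelling. *Ann. Statist.* **20** 1222–1235.

Linero, A. R. (2026). A simple example of Bayesian nonparametric inconsistency. arXiv:2607.28958.

Schwartz, L. (1965). On Bayes procedures. *Z. Wahrsch. Verw. Gebiete* **4** 10–26.

Szabó, B., van der Vaart, A. W. and van Zanten, J. H. (2015). Frequentist coverage of adaptive nonparametric Bayesian credible sets. *Ann. Statist.* **43** 1391–1428.

Walker, S. (2004). New approaches to Bayesian consistency. *Ann. Statist.* **32** 2028–2043.
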